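# LOCAL MINIMIZERS OF THE CONDITION NUMBER OF A VANDERMONDE GRAM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares approximation by $n\ge3$ monomials at $\ell\ge n$ equally weighted nodes in $[-1,1]$ leads to a Gram matrix whose condition number can be minimized over the nodes. The smoothing method of Chen, Womersley and Ye finds stationary points of this problem. We show that every stationary point with a nonsingular Gram matrix is within a factor $O(\min\{\ell,\ell^2/n^{3/2}\})$ of the global minimum. If $\ell\ge2n$, and $n$ is odd or $\ell$ is even, we construct a local minimizer that attains this order. When $n\to\infty$ and $\ell/n\to\alpha>1$, we construct exponentially many local minimizers with only $n$ distinct nodes. Under the same parity condition, exponentially many local minimizers miss the optimum by the worst possible order $\sqrt n$. We also show that the smallest eigenvalue has exactly $\binom{\ell-1}{n-1}$ local maximizers up to permutation, and that for interpolation on the sphere a stationary point can be exponentially far from optimal.

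**Key words:** Condition number, Gram matrix, Vandermonde matrix, least squares, local minimizer, exact design.

**1. Introduction.** Let $n\ge3$ and $d=n-1$. We identify a real polynomial of degree at most $d$ with its coefficient vector, so that

$$\langle h,k\rangle=\int_{|z|=1}h\bar k\,\frac{|dz|}{2\pi},\qquad \|h\|^2=\langle h,h\rangle .$$

For $\ell\ge n$ nodes $x=(x_1,\dots,x_\ell)$, the Gram matrix of the monomial basis is

$$A(x)=\sum_{i=1}^\ell v(x_i)v(x_i)^T,\qquad v(y)=(1,y,\dots,y^d)^T .$$

Thus $h^TA(x)h=\sum_i h(x_i)^2$. Let $\lambda_1$ and $\lambda_n$ be its largest and smallest eigenvalues. We study the problem

$$\text{minimize } f(x)=\lambda_1/\lambda_n\quad\text{subject to } x\in[-1,1]^\ell, \tag{1.1}$$

whose optimal value we denote by $f^*$. The value $f(x)$ is finite if and only if at least $n$ nodes are distinct. Stationary points and local minimizers are always understood to have finite value.

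Chen, Womersley and Ye [2] proposed a smoothing method for minimizing the condition number of a Gram matrix. They proved that its accumulation points are Clarke stationary, and globally optimal if the objective is pseudoconvex. Problem (1.1) is their test problem on the interval. For $n=11$ and $\ell=21$, they observed that the nodes coalesced into 11 points, and that two starting points gave the different values $5.246\times10^6$ and $6.235\times10^6$. This raises two questions: how bad can a local minimizer be, and how many are there?

Earlier work concerns global optima. For $\ell=n$, Beckermann [1] and Li [4] located $f^*$ up to a power of $n$. With free weights the problem is quasi-convex in the moments, and Ye and Zhou [8] showed that it has a symmetric solution on $n$ points. Pukelsheim and Studden [6] maximized $\lambda_n$ with free weights. We know of no earlier bound on the values or the number of local minimizers of (1.1).

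Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\tau=\|T_d\|^2\asymp \rho^{2n}/\sqrt n,\qquad \rho=1+\sqrt2 .$$

In section 2, we show that the extreme eigenvalues are simple and prove a concavity inequality for $\lambda_n$.

In section 3, we prove that every stationary point satisfies $f(x)\le 8e^5\ell\tau$, while $f^*\asymp\tau(1+n^{3/2}/\ell)$. If $n$ is odd or $\ell$ is even, we construct a local minimizer with $f(x)\ge(\ell-n+1)\tau/8$. Under this parity condition and for $\ell\ge2n$, these results determine up to a constant the best guarantee that stationarity or local minimality can give.

In section 4, we count the local maximizers of $\lambda_n$ exactly. For $n\to\infty$ and $\ell/n\to\alpha>1$, we construct $\binom{\ell-1}{n-1}e^{-o(n)}$ local minimizers of $f$ with coalesced nodes.

In section 5, we show that stationarity gives no polynomial guarantee for the interpolation problem on the sphere in [2].

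Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. We write $\mathrm i=\sqrt{-1}$, and $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ is the Green function of $[-1,1]$. On the unit circle, $\sinh^2g=|\operatorname{Im}z|$. The order of $\tau$ follows from this identity and Laplace's method.

**2. The extreme eigenvalues.** Let $f(x)<\infty$. Choose eigenpolynomials $p$ and $q$ for $\lambda_1$ and $\lambda_n$ with $\sum_ip(x_i)^2=\sum_iq(x_i)^2=1$. Then $\|p\|^{-2}=\lambda_1$ and $\|q\|^{-2}=\lambda_n$. Put

$$s_i=q(x_i)^2,\qquad d\sigma=\lambda_n|q(z)|^2\frac{|dz|}{2\pi},\qquad \psi=p^2-q^2 .$$

Both $s$ and $\sigma$ have total mass one. The eigenvalue equation for $q$ reads

$$\sum_iq(x_i)h(x_i)=\int\frac hq\,d\sigma,\qquad \deg h\le d. \tag{2.1}$$

For $|z|=1$ and $t,t'\in[-1,1]$, we have

$$\operatorname{Re}\frac1{(z-t)(\bar z-t')}=\frac{1+tt'-(t+t')\operatorname{Re}z}{|z-t|^2|z-t'|^2}\ge0. \tag{2.2}$$

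**2.1. Simplicity.** Let $K(r)=1+r+\dots+r^d$.

PROPOSITION 2.1. *(i) The eigenvalues $\lambda_1$ and $\lambda_n$ are simple, and we may take all $p(x_i)>0$.*

*(ii) The polynomial $q$ has $d$ zeros $y_1<\dots<y_d$ in $(-1,1)$. Each of the $n$ components of $[-1,1]\setminus\{y_1,\dots,y_d\}$, called lobes, contains a node.*

*(iii) If there are exactly $n$ distinct nodes, any eigenpolynomial that strictly alternates in sign on them belongs to $\lambda_n$.*

*Proof.* The matrix $(K(x_ix_k))$ has the same nonzero eigenvalues as $A(x)$, and $(p(x_i))$ is its leading eigenvector. It is nonnegative, and the row of any node in $(-1,1)$ is positive. The Perron–Frobenius theorem gives the claims on $\lambda_1$ and $p$.

Gauss quadrature gives $A(x)=\sum_{j=1}^n w_jv(t_j)v(t_j)^T$, with $w_j>0$ and $t_1<\dots<t_n$ in the convex hull of the nodes. Let $L_j$ be the Lagrange polynomials of the $t_j$. Then $A^{-1}$ is similar to the matrix with entries

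$$(-1)^{j+k}\langle L_j,L_k\rangle/\sqrt{w_jw_k},$$

and an eigenpolynomial $h$ corresponds to the vector $((-1)^j\sqrt{w_j}\,h(t_j))$. By (2.2), these entries are positive, except that they vanish when $\{t_j,t_k\}=\{-1,1\}$. Since $n\ge3$, the matrix is irreducible. Hence $\lambda_n$ is simple, $q$ strictly alternates on the $t_j$, and (iii) holds.

The two outer lobes contain $t_1$ and $t_n$, so they contain nodes. For consecutive zeros $y,y'$, apply (2.1) with $h(z)=q(z)(1-z^2)/((z-y)(z-y'))$. On the unit circle,

$$\operatorname{Re}\frac hq=-\frac{2(1-yy')(\operatorname{Im}z)^2}{|z-y|^2|z-y'|^2}.$$

So some $q(x_i)h(x_i)$ is negative, and this $x_i$ lies strictly between $y$ and $y'$. □

It follows that $\log(\lambda_1/\lambda_n)$ is a smooth function of the matrix near $A(x)$, with derivative $\psi(y)$ in the direction $v(y)v(y)^T$. In particular, a stationary point satisfies

$$(p^2)'(x_i)=(q^2)'(x_i)\qquad\text{whenever }|x_i|<1. \tag{2.3}$$

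**2.2. A concavity inequality.** Keep $s$ and $\sigma$ fixed. For $\tilde x\in[-1,1]^\ell$ and a polynomial $\tilde q$ of degree $d$ with zeros $\tilde y_1<\dots<\tilde y_d$ in $(-1,1)$, define

$$\Phi(\tilde x,\tilde y)=\sum_{s_i>0}s_i\log\tilde q(\tilde x_i)^2-\int\log|\tilde q|^2d\sigma .$$

This does not depend on the leading coefficient of $\tilde q$. It is an energy of the kind used by Stieltjes for zeros of orthogonal polynomials. Jensen's inequality gives

$$\Phi(\tilde x,\tilde y)-\Phi(x,y)\ge\sum_{s_i>0}s_i\log\frac{\tilde q(\tilde x_i)^2}{s_i}-\log(\lambda_n\|\tilde q\|^2). \tag{2.4}$$

Assuming that $|\tilde x_i|<1$ whenever $|x_i|<1$, put

$$u_i=(1-x_i^2)(\operatorname{artanh}\tilde x_i-\operatorname{artanh}x_i),\qquad u_i=0\ \text{ if }|x_i|=1. \tag{2.5}$$

PROPOSITION 2.2. *The derivatives of $\Phi$ in $\tilde y$ vanish at $(x,y)$. If $\tilde x_i-\tilde y_a$ has the sign of $x_i-y_a$ for all $a$ and all $i$ with $s_i>0$, then*

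$$\Phi(\tilde x,\tilde y)-\Phi(x,y)\le\sum_iu_i(q^2)'(x_i).$$

*The inequality is strict if $\tilde x_i\neq x_i$ for some $i$ with $s_i>0$ and $|x_i|<1$.*

*Proof.* The first claim is (2.1) with $h=q/(z-y_a)$. Write $\tilde x_i=\tanh\xi_i$ and $\tilde y_a=\tanh\eta_a$. The terms $\log\cosh\eta_a$ cancel, and

$$\Phi=\sum_{a}\Big[2\sum_is_i\big(\log|\sinh(\xi_i-\eta_a)|-\log\cosh\xi_i\big)-\int\log(\cosh2\eta_a-\operatorname{Re}z\,\sinh2\eta_a)\,d\sigma\Big].$$

Each term is concave on the region with the prescribed signs, and $-\log\cosh$ is strictly concave. At $(x,y)$, the derivative in $\xi_i$ is $(1-x_i^2)(q^2)'(x_i)$. Adding the tangent inequalities of the terms gives the result. For a node at $\pm1$, pass to the limit in its tangent inequalities, using $(1-r^2)\operatorname{artanh}r\to0$ as $r\to\pm1$. □

**2.3. Coalesced nodes.** A *pattern* is a vector $m$ of $n$ positive integers with sum $\ell$. There are $\binom{\ell-1}{n-1}$ patterns. For $t$ in

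$$\Delta=\{-1\le t_1<\dots<t_n\le1\},$$

let $f_m(t)$ be the value of $f$ when each $t_j$ is repeated $m_j$ times. The function $f_m$ attains its minimum, because it tends to infinity when two $t_j$ merge.

PROPOSITION 2.3. *Let $t$ minimize $f_m$. Suppose that, for each $j$ with $m_j\ge2$, either $|t_j|<1$ and $\psi''(t_j)>0$, or $|t_j|=1$ and $t_j\psi'(t_j)<0$. Then the corresponding $x$ is a local minimizer of (1.1). The same statement holds for the objective $1/\lambda_n$, with $\psi=-q^2$.*

*Proof.* Let $x'$ be a feasible point near $x$. Form $\bar x$ by collapsing each cluster with $m_j\ge2$ to its mean if $|t_j|<1$, and to $t_j$ otherwise. Then $\bar x$ has pattern $m$, so $f(\bar x)\ge f(x)$.

Let $D_j$ be the sum over cluster $j$ of $(x_i'-\bar x_i)^2$ in the first case, and of $|x_i'-t_j|$ in the second. By Taylor's formula, this cluster contributes $\frac12D_j(vv^T)''(t_j)$ or $-t_jD_j(vv^T)'(t_j)$ to $A(x')-A(\bar x)$, up to $o(D_j)$. Hence

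$$\log f(x')-\log f(\bar x)=\sum_j c_jD_j+o\Big(\sum_j D_j\Big),$$

where $c_j=\frac12\psi''(t_j)$ or $c_j=-t_j\psi'(t_j)$ is positive. □

**3. The worst stationary point.** We first record three estimates. The coefficients of $T_k$ alternate in sign, so the recurrence for $T_k$ involves no cancellation. This gives

$$\|T_{k+1}\|\ge2\|T_k\|\ \ (k\ge1),\qquad\sum_{k\le d}\|T_k\|^2\le2\tau,\qquad\|T_d-T_{d-2}\|^2\ge\tau. \tag{3.1}$$

Let $t^0$ consist of the $n$ zeros of $T_n$. For $h=\sum c_kT_k$, discrete orthogonality gives $\sum_jh(t^0_j)^2\ge\frac n2\sum c_k^2$. The Cauchy–Schwarz inequality then gives

$$\lambda_n(A(t^0))\ge n/(4\tau). \tag{3.2}$$

Finally, the test polynomials $1$ and $1+y^2+y^4+\cdots$ show that

$$\lambda_1\ge\ell,\qquad\lambda_1\ge\frac n2\sum_ix_i^{2d}. \tag{3.3}$$

**3.1. An upper bound.** The next estimate uses the classical entropy formula for a Perron root; see, for example, [3].

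PROPOSITION 3.1. *If all $|\tilde x_i|\le1-1/n$, then the numbers (2.5) satisfy*

$$\log\lambda_1+\sum_iu_i(p^2)'(x_i)\le\log(2e^3\ell n).$$

*Proof.* Let $w_i=p(x_i)$ and $\pi_{ik}=w_iK(x_ix_k)w_k/\lambda_1$. This is a symmetric probability distribution with marginals $w_i^2$. Terms with $\pi_{ik}=0$ are omitted from the next formula. We have

$$\log\lambda_1=\sum_{i,k}\pi_{ik}\log K(x_ix_k)+\sum_{i,k}\pi_{ik}\log\frac{w_i^2}{\pi_{ik}},$$

and the last sum is a conditional entropy, so it is at most $\log\ell$. Differentiating the Perron root gives

$$\sum_iu_i(p^2)'(x_i)=\frac1{\lambda_1}\sum_{i,k}w_iw_kD_{ik},\qquad D_{ik}=K'(x_ix_k)(u_ix_k+u_kx_i).$$

Put $\Xi=\operatorname{artanh}(1-1/n)$, so that $\log n\le2\Xi\le\log2n$. Fix $i,k$ and put $r=x_ix_k$. We use the identities

$$(1-r)K'(r)=K(r)-nr^d,\qquad(1-x_i^2)|x_k|+(1-x_k^2)|x_i|=(|x_i|+|x_k|)(1-|r|).$$

Suppose that $r\ge0$. By reflection, assume $x_i,x_k\ge0$, and let $\xi=\operatorname{artanh}\min(x_i,x_k)$. The identities give $D_{ik}\le2(\Xi-\xi)_+K(r)$. Also $K(r)\le\min(n,e^{2\xi})$. Therefore

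$$K\log K+D_{ik}\le2\Xi K .$$

Suppose that $r<0$. Then $0\le K\le1$. Since $(1-x_i^2)\operatorname{artanh}|x_i|\le\frac12$, we have

$$|u_ix_k+u_kx_i|\le\Xi(1-r^2)+1 .$$

Moreover, $n|r|^d(1-|r|)\le1-|r|^n\le(1+|r|)K$. The first identity now gives

$$K\log K+D_{ik}\le(2\Xi+1)K+n|r|^d .$$

Multiply these bounds by $w_iw_k/\lambda_1$ and sum. By the Cauchy–Schwarz inequality and (3.3), the terms $n|r|^d$ contribute at most $n\sum_ix_i^{2d}/\lambda_1\le2$. The total is at most $\log\ell+2\Xi+3$. □

THEOREM 3.2. *For all $\ell\ge n\ge3$, every stationary point of (1.1) satisfies $f(x)\le8e^5\ell\tau$.*

*Proof.* Let $t=(1-1/n)t^0$, ordered increasingly. Since $(1-1/n)^d\ge1/e$, (3.2) gives $\lambda_n(A(t))\ge n/(4e^2\tau)$.

Let $S_j>0$ be the sum of the $s_i$ over the $j$th lobe. Put $\tilde x_i=t_j$ if $x_i$ lies in this lobe, and $\tilde x_i=0$ if $q(x_i)=0$. Define $\tilde q$ by $\tilde q(t_j)=(-1)^j\sqrt{S_j}$. Its zeros interlace the $t_j$, so Proposition 2.2 applies.

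The sum on the right of (2.4) is nonnegative. Since $\sum_j\tilde q(t_j)^2=1$, we also have $\|\tilde q\|^2\le1/\lambda_n(A(t))$. Using (2.3) and Proposition 3.1, we obtain

$$\log\frac{\lambda_n(A(t))}{\lambda_n}\le\sum_iu_i(q^2)'(x_i)=\sum_iu_i(p^2)'(x_i)\le\log\frac{2e^3\ell n}{\lambda_1}.$$

Hence $f(x)\le2e^3\ell n/\lambda_n(A(t))\le8e^5\ell\tau$. □

**3.2. A local minimizer that attains the bound.** A pattern is *symmetric* if $m_j=m_{n+1-j}$ for all $j$. Symmetric patterns exist exactly when $n$ is odd or $\ell$ is even.

PROPOSITION 3.3. *If $m$ is symmetric, then $f_m$ has a minimizer with $t_j=-t_{n+1-j}$. At this minimizer, $t_n=1$ and $\psi'(1)=-\psi'(-1)<0$. If $n$ is odd, then $\psi''(0)>0$.*

*Proof.* Given $t\in\Delta$, let $t^R_j=-t_{n+1-j}$ and $\bar t=(t+t^R)/2$. We show that $f_m(\bar t)\le f_m(t)$. Let $p,q,s,\sigma$ belong to $\bar t$, with multiplicities $m$.

By symmetry, $p$ is even. Its coefficients $p_k=\lambda_1^{-1}\sum_ip(x_i)x_i^k$ are nonnegative and nonincreasing over even $k$. Thus $p^2$ is even and convex, and $\sum m_jp(t_j)^2\ge\sum m_jp(\bar t_j)^2$. So $\lambda_1$ is no smaller at $t$ than at $\bar t$.

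Next we show that $V(y)=\int\log|z-y|\,d\sigma$ is convex on $(-1,1)$. The zeros of $q$ are real and symmetric, so $|q(e^{\mathrm i\varphi})|$ is a nondecreasing function of $|\sin\varphi|$. Hence $\sigma$ is a positive mixture of the Lebesgue measures on the sets $\beta\le|\varphi|\le\pi-\beta$, where $0\le\beta<\pi/2$. Such a measure contributes $\sum_{k\ge1}y^{2k}\sin(2k\beta)/k^2$ to $V$. The second derivative of this series is

$$4P(y^2)-\frac2{y^2}\int_0^{y^2}P(r)\,dr,\qquad P(r)=\frac{\sin2\beta}{1-2r\cos2\beta+r^2}.$$

Since $(1+r)^2P(r)$ is nondecreasing on $[0,1]$, the average of $P$ over $[0,y^2]$ is at most $(1+y^2)P(y^2)$. Thus $V''\ge0$.

It follows that $\Phi$, as a function of interlacing nodes and zeros, is concave in the ordinary coordinates. It is also invariant under reflection. Define $\tilde q$ by $\tilde q(t_j)=q(\bar t_j)$. By concavity and the first claim of Proposition 2.2,

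$$\Phi(t,\tilde y)\le\Phi\big(\bar t,(\tilde y+\tilde y^R)/2\big)\le\Phi(\bar t,y).$$

Now (2.4) gives $\|\tilde q\|\ge\|q\|$, so $\lambda_n$ is no larger at $t$ than at $\bar t$. This proves that there is a symmetric minimizer.

At this minimizer, the eigenvalue equations give

$$\sum_ix_i\psi'(x_i)=\frac{2\sum_k kp_k^2}{\sum_k p_k^2}-2\sum_a\int\operatorname{Re}\frac z{z-y_a}\,d\sigma .$$

The first term is at most $d$, by the monotonicity of the $p_k$. Each integrand exceeds $1/2$. So the left side is negative. Since $\psi$ is even and $\psi'$ vanishes at interior nodes, $t_n=1$ and $\psi'(1)<0$.

If $n$ is odd, then $q$ is even with simple real zeros. Hence $(q^2)''(0)<0\le(p^2)''(0)$. □

THEOREM 3.4. *Let $\ell\ge n\ge3$, with $n$ odd or $\ell$ even. Then (1.1) has a local minimizer with exactly $n$ distinct nodes and $f(x)\ge(\ell-n+1)\tau/8$.*

*Proof.* Take $m=(M,1,\dots,1,M)$, replacing the central entry by $2$ if $\ell-n$ is odd. Then $2M\ge\ell-n+1$. Propositions 3.3 and 2.3 give a local minimizer with $M$ nodes at each endpoint.

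By (3.3), $\lambda_1\ge Mn$. The polynomial $(T_d-T_{d-2})/2$ vanishes at $\pm1$ and is bounded by one on $[-1,1]$. So (3.1) gives $\lambda_n\le4(\ell-2M)/\tau$, and

$$f(x)\ge\frac{Mn\tau}{4(\ell-2M)}. \tag{3.4}$$

Since $\ell-2M<n$, the result follows. □

**3.3. Comparison with the global minimum.**

PROPOSITION 3.5. *For all $\ell\ge n\ge3$, we have $f^*\asymp\tau(1+n^{3/2}/\ell)$.*

*Proof.* For the upper bound, let $\theta_j=j\pi/(n+1)$ and $w_j=2\sin^2\theta_j/(n+1)$, for $1\le j\le n$. Place $1+\lfloor(\ell-n)w_j\rfloor\ge\ell w_j/3$ nodes at $\cos\theta_j$, and the remaining nodes at $0$.

The Chebyshev polynomials $U_0,\dots,U_d$ of the second kind are orthonormal for the weights $w_j$. Since $U_k-U_{k-2}=2T_k$, (3.1) gives $\sum_{k\le d}\|U_k\|^2\le C\tau$. Hence $\lambda_n\ge c\ell/\tau$. Also $\|v(\cos\theta)\|^2\le\min(n,\sin^{-2}\theta)$, so $\lambda_1\le\operatorname{tr}A\le C(n^{3/2}+\ell)$.

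For the lower bound, let $f(x)<\infty$. The test polynomial $T_d$ and (3.3) give $f(x)\ge\tau$. It remains to prove $f(x)\ge c\tau n^{3/2}/\ell$.

By the alternation theorem, there is a polynomial $h$ of degree $d$ with $|h(x_i)|\le1$ for all $i$ that takes the values $\pm1$ alternately at $n$ of the nodes. For $0<\varphi<\pi$, the polynomial $h-\cos\varphi$ has one zero between each two consecutive alternation nodes. Therefore

$$H(z)=g(h(z))-d\,g(z)=\frac1\pi\int_0^\pi\log|2(h(z)-\cos\varphi)|\,d\varphi-d\,g(z)$$

is harmonic off $[-1,1]$, including at infinity. It is nonnegative on $[-1,1]$, and hence everywhere.

Let $1/n\le\delta\le1$. Harnack's inequality in the variable $z+\sqrt{z^2-1}$, followed by the derivative estimate for nonnegative harmonic functions, gives

$$|H''(1+\delta)|\le C\delta^{-2}H(1+\delta)\le C\delta^{-5/2}H(\infty).$$

On the other hand, the location of the zeros gives

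$$H''(1+\delta)\ge cn\delta^{-3/2}-\sum_i(1+\delta-x_i)^{-2}.$$

The test polynomial $\sum_{k\le d}y^k(1+\delta)^{-k-1}$ bounds the last sum by $2\lambda_1/\delta$. Thus $H(\infty)\ge cn\delta-C\lambda_1\delta^{3/2}$.

Take $\delta=c_0(n/\lambda_1)^2$ with $c_0$ small. Then $\delta\le1$ by (3.3), and we obtain

$$H(\infty)\ge cn^3/\lambda_1^2-C .$$

If this $\delta$ is below $1/n$, the same bound follows from $H\ge0$.

On the arcs $|z|=1$, $|\operatorname{Im}z|\ge\frac12$, Harnack's inequality gives $|h|\ge\sinh g(h)\ge c\,e^{dg+cH(\infty)}$. These arcs carry a fixed fraction of $\int e^{2dg}\,|dz|/2\pi\ge\tau$. Consequently

$$f(x)\ge\frac{\lambda_1\|h\|^2}{\ell}\ge\frac{c\tau}{\ell}\,\lambda_1e^{cn^3/\lambda_1^2}\ge\frac{c\tau n^{3/2}}{\ell}.\qquad\square$$

Theorems 3.2 and 3.4 and Proposition 3.5 have the following consequence.

COROLLARY 3.6. *For all $\ell\ge n\ge3$, every stationary point of (1.1) satisfies*

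$$f(x)/f^*\le C\min\{\ell,\ \ell^2/n^{3/2}\}.$$

*If $\ell\ge2n$, and $n$ is odd or $\ell$ is even, some local minimizer satisfies the reverse inequality with a positive absolute constant.*

**4. The number of local minimizers.** We identify node vectors that differ by a permutation.

**4.1. The smallest eigenvalue.** The method of [2] also applies to maximizing $\lambda_n$. For this objective, all local solutions can be listed.

THEOREM 4.1. *Let $\ell\ge n\ge3$. Every local maximizer of $\lambda_n$ on $[-1,1]^\ell$ has exactly $n$ distinct nodes, and each pattern occurs exactly once. Thus there are exactly $\binom{\ell-1}{n-1}$ local maximizers.*

*Proof.* At a local maximizer, $\lambda_n>0$ and $qq'=0$ at interior nodes. Each inner lobe contains exactly one zero of $q'$, and the outer lobes contain none. By Proposition 2.1(ii), the nodes with $q(x_i)\ne0$ occupy exactly $n$ points: the zeros of $q'$ and $\pm1$.

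Suppose that some nodes are zeros of $q$. Deleting all of them leaves $q$ an eigenpolynomial with the same eigenvalue. By Proposition 2.1(iii), this is still the smallest eigenvalue. Deleting just one of them therefore also leaves $\lambda_n$ unchanged, and simple. Reinserting that node at a nearby point where $q\ne0$ strictly increases $\lambda_n$, a contradiction.

Now fix a pattern and maximize $\lambda_n$ over $\Delta$. The nodes are again $\pm1$ and the zeros of $q'$. We have $qq''<0$ at the latter, and $\pm(q^2)'(\pm1)>0$. Proposition 2.3 shows that this is a local maximizer on $[-1,1]^\ell$.

Finally, let $x\ne\tilde x$ be two ordered local maximizers with the same pattern. Define $\tilde q$ by $\tilde q(\tilde x_i)=q(x_i)$. Proposition 2.2 and (2.4) give $\|\tilde q\|>\|q\|$, so $\lambda_n(A(\tilde x))<\lambda_n(A(x))$. Exchanging $x$ and $\tilde x$ gives a contradiction. □

For $n=11$ and $\ell=21$, there are $184{,}756$ local maximizers of $\lambda_n$.

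**4.2. The condition number.** For $f$, the term $p^2$ moves the nodes away from the extrema of $q$. We show that this does not break up clusters away from the endpoints.

PROPOSITION 4.2. *Fix $\alpha>1$, $B\ge1$ and $\varepsilon>0$. The following holds for all sufficiently large $n$. If $\ell\le\alpha n$, $m_j\le B$ for $1<j<n$, and $t$ minimizes $f_m$, then*

$$|t_j|<1\quad\text{and}\quad\psi''(t_j)>0\qquad\text{whenever }\min(j,n+1-j)\ge\varepsilon n .$$

*Proof.* Consider any sequence of such problems with $n\to\infty$. Constants may depend on $\alpha,B,\varepsilon$ and on the fixed subintervals chosen below. Write $s_j=m_jq(t_j)^2$. Let $\Omega$ be the polynomial with zeros $t_1,\dots,t_n$ and the same leading coefficient as $q$.

*Step 1: the nodes have the arcsine distribution.* By (3.2), $f_m(t)\le f_m(t^0)\le4\ell\tau$, so $\lambda_n\ge1/(4\tau)$. The Lagrange polynomials therefore satisfy $\|L_j\|^2\le4\ell\tau$. Evaluating them at $\mathrm i$ gives

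$$|\Omega(\mathrm i)/\Omega'(t_j)|\le\rho^ne^{o(n)}\quad\text{uniformly in }j .$$

Let $\mu$ be a weak limit of $n^{-1}\sum\delta_{t_j}$, and put $U(z)=\int\log|z-y|\,d\mu(y)$. Upper semicontinuity gives $U\ge U(\mathrm i)-\log\rho$ on the support of $\mu$. A lower bound for such a potential on the support holds in the whole plane [7, Theorem 3.1.4]. Since $g(\mathrm i)=\log\rho$, the function $U-g$, which is harmonic off $[-1,1]$ and at infinity, attains its minimum at $\mathrm i$. So it is constant, and $\mu$ is the arcsine measure.

The zeros of $q$ interlace the nodes and have the same limit. Hence the monic multiple of $q$ has modulus $2^{-n}e^{ng+o(n)}$ locally uniformly off $[-1,1]$, and this is an upper bound uniformly on bounded sets. Also $|q(\mathrm i)|^2\le n/\lambda_n\le4n\tau$. We obtain:

(a) the nodes in the statement lie in a fixed interval $[-a,a]$ with $a<1$, and the lobe lengths tend to zero uniformly;

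(b) $\max_{[-1,1]}|q|\le e^{o(n)}$, and $\sigma$ concentrates at $\pm\mathrm i$;

(c) $\lambda_1/n\to\infty$.

For (c), the test polynomial $1+y+\dots+y^{N-1}$ gives $\liminf\lambda_1/n\ge c\sqrt N$ for every fixed $N$.

*Step 2: a partial fraction identity.* Interlacing gives

$$S(z):=\frac{q(z)}{\Omega(z)}=\sum_j\frac{r_j}{z-t_j},\qquad r_j=\frac{q(t_j)}{\Omega'(t_j)}>0,\qquad\sum_jr_j=1 .$$

Apply (2.1) with $h=r_j\Omega/(z-t_j)$. This yields

$$\frac{s_j}{r_j}=\int\frac1{|S|^2}\sum_kr_k\operatorname{Re}\frac1{(z-t_j)(\bar z-t_k)}\,d\sigma\ge c(1-|t_j|). \tag{4.1}$$

Indeed, the integrand is nonnegative by (2.2). It is at least $c(1-|t_j|)$ where $|\operatorname{Re}z|\le\frac12$, and (b) applies.

A second partial fraction expansion is

$$\frac{(z^2-1)q'(z)}{\Omega(z)}=d-\sum_j\frac{\gamma_j}{z-t_j},\qquad\gamma_j=\frac{(1-t_j^2)q'(t_j)}{\Omega'(t_j)}. \tag{4.2}$$

Minimality gives $qq'=pp'$ at interior nodes, so (4.1) implies $|\gamma_j|\le Cm_j|p(t_j)p'(t_j)|$. By the Cauchy–Schwarz inequality,

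$$\sum_j|\gamma_j|\le C\sqrt{\lambda_1}\,\|p'\|\le Cn .$$

On any fixed interval $[-b,b]$ with $b<1$, the functions $p,p',p''$ are $O(\lambda_1^{-1/2})$. By (c),

$$\max_{|t_j|\le b}|\gamma_j|=o(1/n). \tag{4.3}$$

Thus every weak limit of $d^{-1}\sum\gamma_j\delta_{t_j}$ has the form $a_+\delta_1+a_-\delta_{-1}$. Pass to a subsequence on which $S$ converges to some $S_\infty$. Since $q'/(dq)\to(z^2-1)^{-1/2}$, (4.2) becomes

$$\sqrt{z^2-1}\,S_\infty(z)=1-\frac{a_+}{z-1}-\frac{a_-}{z+1}.$$

For real $|z|>1$, we have $|S_\infty(z)|\le1/(|z|-1)$. Letting $z\to\pm1$ gives $a_\pm=0$. Hence, for every fixed $b<1$,

$$\frac{(z^2-1)q'(z)}{\Omega(z)}=E(z)-\sum_{|t_j|\le b}\frac{\gamma_j}{z-t_j}, \tag{4.4}$$

where $E$ is analytic in the strip $|\operatorname{Re}z|<b$, and $E=d+o(n)$ locally uniformly there.

*Step 3: $q$ is bounded on every fixed interval $[-b_1,b_1]$ with $b_1<1$.* Choose $b_1<b_2<b_3<b<1$. Let $W$ be the Bernstein polynomial of degree $n$ on $[-1,1]$ of the indicator function of $[-b_2,b_2]$. Then:

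- $0\le W\le1$ on $[-1,1]$, and $|W'/W|\le Cn$ on $[-b,b]$;
- $W\ge\frac12$ on $[-b_1,b_1]$ for large $n$;
- $W\le e^{-cn}$ for $b_3\le|y|\le1$.

Let $|qW|$ attain its maximum on $[-1,1]$ at $z_0$. We may assume that the maximum is at least one. Then $|z_0|<b_3$ by (b). By Bernstein's inequality, $|qW|$ is at least half its maximum within distance $c/n$ of $z_0$. In this neighborhood, $Y=q'/q$ therefore satisfies $|Y|\le Cn$.

Let $z_1$ be the zero of $q'$ in the lobe of $z_0$. Since $Y$ is monotone on that lobe, $|Y|\le Cn$ on an interval of length $c'/n$ ending at $z_1$, for every $c'\le c$. The function

$$|Y'|^{-1/2}=\Big(\sum_a(y-y_a)^{-2}\Big)^{-1/2}$$

is 1-Lipschitz. By the mean value theorem, it is at least $\sqrt{c'/C}/n$ somewhere in this interval. Fixing $c'$ small, we conclude that $|Y'|\le Cn^2$ within distance $c''/n$ of $z_1$, for some $c''>0$.

By (4.3) and (4.4) at $z_1$, some node $t_j$ lies within $o(1/n)$ of $z_1$. Hence $|q(z_1)|\le(1+o(1))|q(t_j)|\le2$. Since $|q(z_0)|\le|q(z_1)|$, we get $|q|\le4$ on $[-b_1,b_1]$.

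*Step 4: the nodes are separated.* Step 3 and Bernstein's inequalities give $|q'|\le Cn$ and $|q''|\le Cn^2$ within distance $1/n$ of any fixed compact subinterval of $(-1,1)$. For real $y$ in such an interval, (4.3) and (4.4) then give

$$|\Omega(y)|\le|\Omega(y+\mathrm i/n)|\le C .$$

So $|\Omega''|\le Cn^2$ on each such interval as well.

Fix $b\in(a,1)$. For nodes in $[-b,b]$, (4.1) gives

$$q(t_j)\Omega'(t_j)=r_j\Omega'(t_j)^2=\frac{s_j}{m_jr_j}\ge c. \tag{4.5}$$

Rolle's theorem gives $|\Omega'(t_j)|\le Cn^2(t_{j+1}-t_j)$. Hence the gaps between nodes in $[-b,b]$ satisfy

$$\sum(t_{j+1}-t_j)^{-2}\le Cn^4\sum r_j\le Cn^4 .$$

By Hölder's inequality, nodes in this interval satisfy $|t_j-t_k|\ge c|j-k|^{3/2}/n^2$. Consequently

$$\sum_{k\ne j}|t_j-t_k|^{-1}\le Cn^2\qquad\text{if }|t_j|\le a. \tag{4.6}$$

*Step 5: conclusion.* Let $|t_j|\le a$. Multiply (4.4) by $\Omega$, differentiate at $t_j$, and divide by $\Omega'(t_j)$. We obtain

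$$\frac{(t_j^2-1)q''(t_j)}{\Omega'(t_j)}+\frac{2t_j\gamma_j}{1-t_j^2}=E(t_j)-\sum_{\substack{k\ne j\\|t_k|\le b}}\frac{\gamma_k}{t_j-t_k}-\sum_{k\ne j}\frac{\gamma_j}{t_j-t_k}.$$

The right side is $d+o(n)$ by (4.3) and (4.6). With (4.5), this gives $q(t_j)q''(t_j)\le-cn$.

Since $|q''(t_j)|\le Cn^2$, it follows that $|q(t_j)|\ge c/n$. Therefore $|q'(t_j)|=|pp'/q|(t_j)\le Cn/\lambda_1=o(1)$. Finally,

$$\tfrac12\psi''(t_j)=\big(p'^2+pp''-q'^2-qq''\big)(t_j)\ge cn-o(1)>0.\qquad\square$$

Put $\mathcal H(\alpha)=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)$. When $\ell/n\to\alpha>1$, the total number of patterns is $e^{(\mathcal H(\alpha)+o(1))n}$.

THEOREM 4.3. *Let $n\to\infty$ and $\ell/n\to\alpha>1$, and fix $\eta>0$. The following statements hold for all sufficiently large $n$.*

*(i) At least $e^{(\mathcal H(\alpha)-\eta)n}$ different patterns occur as local minimizers of (1.1).*

*(ii) If $n$ is odd or $\ell$ is even, at least $e^{(\mathcal H(\alpha)/2-\eta)n}$ different patterns occur as local minimizers with $f(x)\ge c\sqrt n\,f^*$. Here $c>0$ depends only on $\alpha$ and $\eta$.*

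*Proof.* Call $j$ central if $\min(j,n+1-j)\ge\varepsilon n$.

(i) Take the patterns with $m_j\le B$ at central indices and $m_j=1$ elsewhere. By Propositions 4.2 and 2.3, each gives a local minimizer.

To count them, note that $\mathcal H(\alpha)$ is the entropy of the geometric distribution on $\{1,2,\dots\}$ with mean $\alpha$. For small $\varepsilon$ and large $B$, the central entries can have the required sum and empirical frequencies arbitrarily close to this distribution. Stirling's formula for the number of their rearrangements gives the stated bound.

(ii) Take the symmetric patterns with $m_1=m_n=\lfloor\varepsilon n\rfloor$, with $m_j\le B$ at central indices, and with $m_j=1$ elsewhere. The same count, applied to half of the entries, gives at least $e^{(\mathcal H(\alpha)/2-\eta)n}$ patterns for small $\varepsilon$ and large $B$.

For each pattern, take the minimizer from Proposition 3.3. By Propositions 4.2 and 2.3, it is a local minimizer of (1.1). The argument for (3.4) gives $f(x)\ge cn\tau$, while Proposition 3.5 gives $f^*\le C\sqrt n\,\tau$. □

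**Remark 4.1.** The example in [2] has $\ell=2n-1$ with $n$ odd. Along this family there are at least $4^{n-o(n)}$ local minimizers. For each $\beta<2$ and large $n$, at least $\beta^n$ local minimizers miss the optimum by a factor $c(\beta)\sqrt n$. By Corollary 3.6, no stationary point misses it by more than $C\sqrt n$. We have not proved that *every* local minimizer of $f$ has only $n$ distinct nodes.

**5. Interpolation on the sphere.** Let $N=(L+1)^2$. For $Z\in(\mathbb S^2)^N$, let $F(Z)$ be the condition number of the Gram matrix of the spherical harmonics of degree at most $L$, taken orthonormal for the uniform probability measure.

The trace of this matrix is $N^2$. At a point set of maximal determinant, the Lagrange polynomials are bounded by one, so $\lambda_N\ge1/N$. Hence $\min F\le N^3$. The next example uses regular polygons on circles of latitude, as in [9], and the principle of symmetric criticality [5].

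THEOREM 5.1. *For all sufficiently large $L$, the function $F$ has a Clarke stationary point with $e^{cL}\le F(Z)<\infty$.*

*Proof.* Consider the orbits of $L+1$ base points under rotation by $2\pi/(L+1)$ about the polar axis. A discrete Fourier transform on each orbit splits the evaluation matrix into square blocks of order $L+1$, one for each residue of the order $k$ of the harmonics modulo $L+1$. Each block determinant is a nonzero analytic function of the base points. So $F$ is finite for generic base points, and it attains a finite minimum over this family at some $Z$.

The family is the fixed set of a cyclic group that rotates and relabels the points and preserves $F$. The directional derivative of $F$ at $Z$ is sublinear, because $\lambda_1$ and $-\lambda_N$ are convex functions of the matrix. Averaging a direction over the group therefore cannot increase this derivative. The averaged direction is tangent to the family. So every directional derivative is nonnegative, and $Z$ is Clarke stationary.

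In the block with residue $\lfloor(L+1)/2\rfloor$, every harmonic has the form $e^{\mathrm ik\varphi}\sin^{|k|}\theta\,P(\cos\theta)$, with $L/2\le|k|\le L$ and $\deg P\le L$. It is bounded by $L+1$. Chebyshev's inequality, applied on $|\cos\theta|\le\frac12$, gives $|P|\le C^L$ on $[-1,1]$. For a small fixed $\delta$, these harmonics are thus at most $e^{-cL}$ wherever $\sin\theta\le\delta$.

If a base point lies in this region, the block has an exponentially small row. Otherwise, $T_L(\cos\theta/\sqrt{1-\delta^2})$ is bounded by one at all points of $Z$ and has exponentially large $L^2$ norm. In both cases $\lambda_N\le e^{-cL}$ for large $L$, while $\lambda_1\ge N$. □

We do not claim that these stationary points are local minimizers.
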